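\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[text={16cm,24cm}]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Prob}{\mathbf{P}}
\DeclareMathOperator{\E}{\mathbf{E}}

\title[Phase transition for percolation games]{The phase transition for percolation games on edge-weighted Poisson and related trees of large mean degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Give the edges of a Galton-Watson tree independent weights $+1$, $0$ and $-1$, with probabilities $p_1$, $p_0$ and $p_{-1}$. Two players alternately push a token away from the root, each adding the weights she crosses to her capital. A player wins when her capital reaches $\kappa$, and loses when it reaches $0$ or she cannot move. Karmakar, Podder, Roy and Sadhukhan showed that draws are absent exactly when a map in $(\kappa-1)^2$ variables has a unique fixed point, and located the phase transition for $\kappa=2$. We locate it for every $\kappa$ when $p_{-1}$ is bounded away from $1$ and the offspring distribution is Poisson, binomial or negative binomial, with large mean $\lambda$ and variance comparable to $\lambda$. The required size of $\lambda$ does not depend on $\kappa$. In this setting draws occur if and only if $p_1<p_c$, the transition is continuous, and $\lambda p_c=\log(\lambda(1-p_{-1}))-1+O(\lambda^{-1}\log^2\lambda)$. An explicit scalar recursion gives the phase boundary up to an error exponentially small in $\lambda$, and does so for regular trees of large degree as well. We also give, for all $\kappa$ and all offspring distributions of finite mean, an explicit sufficient condition for the absence of draws.
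\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Let each edge of a rooted Galton-Watson tree carry an independent weight, equal to $k$ with probability $p_k$ for $k\in\{-1,0,1\}$. A token starts at the root, and two players, with initial capitals $i$ and $j$, take turns to move it to a child of its current position. The weight of the edge used is added to the capital of the mover. A player wins if her capital rises to the target $\kappa$, and loses if it falls to $0$ or if she has no move. When neither player can force a win, the game is a draw. We ask for which parameters draws have positive probability.

This game was introduced by Karmakar, Podder, Roy and Sadhukhan \cite{KPRS} as an extension of the normal game of Holroyd and Martin \cite{HM}. Their main theorem, \cite[Theorem 4.1]{KPRS}, exhibits a map $g$ on $(\kappa-1)\times(\kappa-1)$ matrices such that all draw probabilities vanish if and only if $g\circ g$ has a unique fixed point. For $\kappa=2$ and several offspring distributions they turn this into an inequality in the parameters. For $\kappa=3$ their explicit criteria are one-sided, and they ask for verifiable necessary and sufficient criteria when $\kappa>2$.

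Our main contribution, Theorem~\ref{thm:exact}, decides this uniqueness question for all $\kappa$ at once. It applies to Poisson, binomial and negative binomial trees whose mean degree $\lambda$ is large and whose offspring variance is comparable to $\lambda$, with $p_{-1}$ bounded away from $1$. For these trees, uniqueness is equivalent to the Jacobian of $g$ at one fixed point having spectral radius at most $1$. There is a single critical value of $p_1$, and the transition is continuous. The set of parameters with draws is monotone in $p_1$ and $p_{-1}$, as conjectured in \cite[\S5]{KPRS}. Theorem~\ref{thm:explicit} computes the phase boundary up to an error $e^{-c\lambda}$, and also covers regular trees of large degree. Two further results need no assumption of large mean. Theorem~\ref{thm:general} is an explicit sufficient condition for the absence of draws, for every $\kappa$ and every offspring distribution of finite mean. Proposition~\ref{prop:duration} replaces the sufficient condition of \cite[Theorem 4.3]{KPRS} for finite expected duration by a necessary and sufficient one, assuming finite variance.

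The idea behind the first two theorems is as follows. Near the transition, a player whose capital is strictly larger than her opponent's almost always wins. Only positions with equal capitals remain in doubt. These form a chain of weakly coupled copies of the game with $\kappa=2$, each of which has a continuous transition. For large $\kappa$, many of these copies become critical almost simultaneously, so there is no spectral gap that is uniform in $\kappa$. We avoid the need for one by averaging the effect of the coupling against the stationary law of an auxiliary Markov chain.

\subsection{Organization of the rest of the paper}
Related work is reviewed in \S\ref{sec:lit}. The game, and the facts we take from \cite{KPRS}, are described in \S\ref{sec:model}. The results are stated in \S\ref{sec:results}, and their consequences and limitations are discussed in \S\ref{sec:examples}. All proofs are in \S\ref{sec:proofs}.

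\section{Literature Review and Motivations}\label{sec:lit}
When $p_0=1$ our game is the normal game. Holroyd and Martin \cite{HM} show that on a Poisson$(\lambda)$ tree it has draws exactly when $\lambda>e$, a threshold that goes back to Karp and Sipser \cite{KS}. They relate the expected length of the game to the phase transition, and Proposition~\ref{prop:duration} is a multivariable counterpart of part of their Theorem~6. They also construct families of offspring distributions with discontinuous transitions, so continuity cannot be taken for granted even in one variable. The case $\kappa=2$ of our game is treated in \cite{KPRS0} and \cite[Theorem 4.4]{KPRS}. We know of no earlier determination of the phase transition for any $\kappa\geqslant3$ with all three weights present.

Recording the capitals as types turns our game into a game on a multitype tree, a setting studied by Podder \cite{Podder}. For the Karp-Sipser algorithm on stochastic block models, Brandenberger, Chin, Sheffield and Shyamal \cite[Theorem 2.12]{BCSS} prove subcriticality when all expected degrees are below $e$. This is a close relative of the Poisson case of Corollary~\ref{cor}. The method of Theorem~\ref{thm:general}, a change of variable followed by H\"older's inequality, is borrowed from the work of Sinclair, Srivastava, \v{S}tefankovi\v{c} and Yin \cite{SSSY} on the hard-core model. Lemma~\ref{lem:DV} is a known inequality, due to Donsker and Varadhan \cite{DV} and Friedland and Karlin \cite{FK}.

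Angel, Ray and Spinka \cite{ARS} study a different game, in which the sum of uniform $\pm1$ weights collected on a regular tree is paid by one player to the other. They too use the fact that the outcome is nearly deterministic when the degree is large. Their game has a fixed horizon and no draws.

\section{Model Description}\label{sec:model}
\subsection{The game on a deterministic edge-weighted tree}
Fix $\kappa\geqslant2$ and let $I=\{1,\ldots,\kappa-1\}^2$. A \emph{state} $(i,j)\in I$ records the capital $i$ of the player about to move and the capital $j$ of her opponent. A move along an edge of weight $k$ wins if $i+k=\kappa$, loses if $i+k=0$, and otherwise leads to the state $(j,i+k)$. A player who must move from a leaf loses. Both players see the whole tree. Under optimal play the winner minimizes the duration of the game and the loser maximizes it. A draw has infinite duration.

\subsection{The game on a random edge-weighted tree}
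Let the offspring distribution $\chi$ have generating function $G$ and mean $\lambda\in(0,\infty)$, and put $\varphi(t)=G(1-t)$. For the game started at the root in state $(i,j)$, let $L_{i,j}$, $1-U_{i,j}$ and $d_{i,j}=U_{i,j}-L_{i,j}$ be the probabilities that the first player loses, wins and draws, and let $\mathcal T_{i,j}$ be the duration. We say that \emph{draws occur} if some $d_{i,j}$ is positive. When $p_{-1},p_0,p_1>0$, this is the same as all $d_{i,j}$ being positive \cite[Theorem 4.2]{KPRS}.

For $Z\in[0,1]^I$, with the conventions $Z_{j,0}=0$ and $Z_{j,\kappa}=1$, set
\begin{equation}\label{eq:g}
t(Z)_{i,j}=p_{-1}Z_{j,i-1}+p_0Z_{j,i}+p_1Z_{j,i+1},\qquad g(Z)_{i,j}=\varphi\big(t(Z)_{i,j}\big).
\end{equation}
We use the following facts from \cite[Theorem 4.1 and \S\S6.1--6.3]{KPRS}. Let $L^{(0)}\equiv0$, $U^{(0)}\equiv1$, $L^{(n+1)}=g(U^{(n)})$ and $U^{(n+1)}=g(L^{(n)})$. Then $L^{(n)}\uparrow L$ and $U^{(n)}\downarrow U$, so $L=g(U)$ and $U=g(L)$. The difference $U^{(n)}_{i,j}-L^{(n)}_{i,j}$ lies between $\Prob[\mathcal T_{i,j}>n]$ and $\Prob[\mathcal T_{i,j}\geqslant n]$. The map $g$ has a fixed point, and every fixed point $X$ of $g\circ g$ satisfies $L\leqslant X\leqslant U$ entrywise. For a fixed point $X$ of $g$, we write $\varrho(X)$ for the spectral radius of the Jacobian of $g$ at $X$.

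\section{Main results of this paper}\label{sec:results}
Call $\chi$ \emph{classical} if it is Poisson, Binomial$(d,q)$ or Negative Binomial$(d,q)$, with $d\geqslant2$ in the last two cases. Then
\[
\varphi(t)=(1+\tau t)^{-\lambda/\tau},\qquad\text{and we set}\qquad e_\chi=(1-\tau/\lambda)^{-\lambda/\tau-1},
\]
where $\tau=0$, $\tau=-q$ and $\tau=(1-q)/q$ respectively. Formulas at $\tau=0$ are read as limits, so $e_\chi=e$ in the Poisson case. We have $|\tau|<\lambda$, the variance is $\lambda(1+\tau)$, and $\tau=-1$ is the regular tree.

\begin{theorem}\label{thm:exact}
For every $\delta\in(0,1)$ there is $\lambda_0$ with the following property. Let $\chi$ be classical with $\lambda\geqslant\lambda_0$ and $-1+\delta\leqslant\tau\leqslant1/\delta$. Let $\kappa\geqslant2$ and $p_{-1}\leqslant1-\delta$.
\begin{enumerate}
\item For any fixed point $X$ of $g$, draws occur if and only if $\varrho(X)>1$.
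\item There is $p_c=p_c(\chi,\kappa,p_{-1})\in(0,1-p_{-1})$ such that draws occur if and only if $p_1<p_c$. It is strictly decreasing in $p_{-1}\in[0,1-\delta]$, and
\[
\lambda p_c=\log\big(\lambda(1-p_{-1})\big)-1+O\big(\lambda^{-1}\log^2\lambda\big),
\]
with an implied constant depending only on $\delta$.
\item Every $d_{i,j}$ tends to $0$ as $p_1\uparrow p_c$. The expectations $\E[\mathcal T_{i,j}]$ are all finite if and only if $p_1>p_c$.
\end{enumerate}
\end{theorem}

The next result replaces the matrix equation by a scalar recursion. Let $a_1=p_1$. Given $a_k$, let $x_k$ be the unique solution in $[0,1]$ of $x=\varphi(a_k+p_0x)$, and let $a_{k+1}=p_1\varphi(p_1x_k)$. Put
\[
B_\kappa=p_0\,G'(1-a_{\kappa-1}).
\]

\begin{theorem}\label{thm:explicit}
For every $\delta\in(0,1)$ there are $\lambda_0,c>0$ with the following property. Let $\chi$ be classical with $\lambda\geqslant\lambda_0$ and $-1\leqslant\tau\leqslant1/\delta$. Let $\kappa\geqslant2$ and $p_{-1}\leqslant1-\delta$. Then draws occur if $B_\kappa\geqslant e_\chi+e^{-c\lambda}$, and they do not occur if $B_\kappa\leqslant e_\chi-e^{-c\lambda}$.
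\end{theorem}

For comparison, the criteria of \cite[Theorem 4.4]{KPRS} for classical $\chi$ and $\kappa=2$ say that draws occur if and only if $B_2=p_0G'(1-p_1)>e_\chi$. The remaining results do not require $\lambda$ to be large. Let
\[
\rho_\kappa=p_0+2\sqrt{p_1p_{-1}}\cos(\pi/\kappa)\leqslant1 .
\]

\begin{theorem}\label{thm:general}
Let $\chi$ have finite mean and let $\kappa\geqslant2$. Suppose that for some $\gamma\in(0,1)$ the quantity
\[
\Theta_\gamma=\sup_{0<t<1}G'(1-t)\left(\frac{t}{G(1-t)}\right)^{\gamma}
\]
is finite and satisfies $\Theta_\gamma\,\rho_\kappa^{1-\gamma}\leqslant1$. Then draws do not occur.
\end{theorem}

\begin{corollary}\label{cor}
Let $\chi$ be classical and $\kappa\geqslant2$. Draws do not occur if $\lambda\rho_\kappa\leqslant e_\chi$, and they occur if $p_0G'(1-p_1)>e_\chi$. In particular, draws are absent for all $(p_{-1},p_0,p_1)$ if and only if $\lambda\leqslant e_\chi$. For a geometric offspring distribution on $\{0,1,\ldots\}$, draws never occur.
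\end{corollary}

\begin{proposition}\label{prop:duration}
Let $\chi$ have finite variance and let $\kappa\geqslant2$. If draws do not occur, then $\varrho(L)\leqslant1$. The expectations $\E[\mathcal T_{i,j}]$ are all finite if and only if draws do not occur and $\varrho(L)<1$.
\end{proposition}

\section{Examples, and subsequent discussions, pertaining to the results of \S\ref{sec:results}}\label{sec:examples}
It is conjectured in \cite[\S5]{KPRS} that a positive draw probability stays positive when $p_1$ and $p_{-1}$ are lowered. Under its hypotheses, Theorem~\ref{thm:exact} proves this for the property that draws occur, and hence for each $d_{i,j}$ as long as all three weights have positive probability.

The conjecture fails for general $\chi$. Take $\chi(0)=0.05$, $\chi(100)=0.95$ and $p_1=0$. The game started from $(1,1)$ then does not depend on $\kappa$. By part (4) of \cite[Theorem 4.4]{KPRS}, $d_{1,1}>0$ if and only if
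\[
0.95\,p_0\,(1-0.05\,p_0)^{99}>101^{99}/100^{100}\approx0.027 .
\]
The left side is about $0.070$ at $p_0=0.2$ and about $0.006$ at $p_0=1$. So lowering $p_{-1}$ from $0.8$ to $0$ removes the draws.

On the binary tree, Corollary~\ref{cor} excludes draws when $\rho_\kappa\leqslant3/4$. If $\kappa=3$ and $p_{-1}:p_0:p_1=1:x:x^2$, then $\rho_3=2x/(1+x+x^2)\leqslant2/3$. This closes the gap $x\in[0.242915,2.57162]$ left in \cite[Theorem 4.6]{KPRS}. The corollary also shows that Poisson$(2)$ trees have no draws for any parameters, a case in which the simulations of \cite{KPRS} were inconclusive.

Our results have limits. We have not computed $\lambda_0$, and the proof would give a very large value. For regular trees we leave open the strip $|B_\kappa-e_\chi|<e^{-c\lambda}$. For moderate $\lambda$, or for $p_{-1}$ near $1$, we have only the two bounds of Corollary~\ref{cor}. These do not contain \cite[Theorem 4.5]{KPRS}, which covers, for instance, Poisson$(5)$ with $\kappa=3$ and $p_1=p_{-1}=0.35$.

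\section{Formal Proofs}\label{sec:proofs}
\subsection{Notations and preliminary observations}\label{subsec:notation}
We treat elements of $\mathbb R^I$ as vectors. Products, powers and inequalities of vectors are entrywise, and $\rho(\cdot)$ denotes spectral radius. Put
\[
\alpha=\lambda p_1,\qquad\mu=\lambda p_0,\qquad\beta=\lambda p_{-1},\qquad D(t)=G'(1-t)/\lambda .
\]
Thus $\varphi'=-\lambda D$, and $D$ is nonincreasing with $D(0)=1$. Let $A$ be the $I\times I$ matrix with $A_{(i,j),(j,i+k)}=\lambda p_k$ whenever $(j,i+k)\in I$, and all other entries $0$. Then $\lambda(t(Z)-t(Z'))=A(Z-Z')$.

The \emph{level} of the state $(i,j)$ is $j-i$. A move of weight $k$ takes level $\ell$ to level $k-\ell$, and changes $i+j$ by $k$. The diagonal entries of $A$ are $\mu$ on level $0$ and vanish elsewhere. On level $0$ we write
\[
t(Z)_{i,i}=f_i(Z)+p_0Z_{i,i},\qquad f_i(Z)=p_{-1}Z_{i,i-1}+p_1Z_{i,i+1}.
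\]

For a fixed point $X$ of $g$, put
\[
t^*=t(X),\qquad m^*=D(t^*),\qquad M=A\diag(m^*),\qquad\xi_u=M_{u,u}.
\]
The Jacobian of $g$ at $X$ is $-\diag(m^*)A$, so $\varrho(X)=\rho(M)\geqslant\max_u\xi_u$.

Next, put $t^-=t(L)$, $t^+=t(U)$ and $s=\lambda(t^+-t^-)/2$, so that $t^-\leqslant t^*\leqslant t^+$. Let $m_u$ be the mean of $D$ over $[t_u^-,t_u^+]$, or its value there if the interval is a point. Since $U=\varphi(t^-)$ and $L=\varphi(t^+)$, we have $U-L=2ms$. Therefore
\begin{equation}\label{eq:secant}
Ks=s,\qquad\text{where }K=A\diag(m),
\end{equation}
and draws occur if and only if $s\neq0$. We write $k_u=K_{u,u}$, and $N$ for $K$ with its diagonal set to zero.

\begin{proof}[Proof of Proposition~\ref{prop:duration}]
If draws occur, some $\E[\mathcal T_{i,j}]$ is infinite. So assume $L=U=X$, and let $d^{(n)}=U^{(n)}-L^{(n)}$, which tends to $0$. The expected durations are all finite if and only if $\sum_n\|d^{(n)}\|_\infty<\infty$. We have $d^{(n+1)}=\diag(m^{(n)})Ad^{(n)}$, where $m^{(n)}_u$ is the mean of $D$ between $t(L^{(n)})_u$ and $t(U^{(n)})_u$. As $D$ is Lipschitz, $\|m^{(n)}-m^*\|_\infty\leqslant C\|d^{(n)}\|_\infty$. If $\varrho=\varrho(X)<1$, it follows that $d^{(n)}$ decays geometrically.

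Suppose $\varrho\geqslant1$, and take a nonzero $w\geqslant0$ with $\diag(m^*)Aw=\varrho w$. Each $u$ in the support of $w$ has $A_{u,v}>0$ for some $v$ in that support. Since $\varphi$ is strictly decreasing, induction shows that every $d^{(n)}$ is positive on the support. Also $m^{(n)}\geqslant(1-C'\|d^{(n)}\|_\infty)m^*$ for some $C'$. Hence, for a large $n_0$ and some $c'>0$,
\[
d^{(n)}\geqslant c'\,w\prod_{l=n_0}^{n-1}\varrho\,\big(1-C'\|d^{(l)}\|_\infty\big)\qquad(n\geqslant n_0).
\]
As $d^{(n)}\to0$, this forces $\varrho=1$ and $\sum_n\|d^{(n)}\|_\infty=\infty$.
\end{proof}

\begin{lemma}[\cite{DV,FK}]\label{lem:DV}
Let $V$ be a nonnegative matrix with $Vx=\rho_0x$, where $\rho_0>0$ and $x\geqslant0$ is nonzero. Let $\varpi$ be a stationary distribution of the stochastic matrix $Q_{u,v}=V_{u,v}x_v/(\rho_0x_u)$ on the support of $x$. Then for every positive vector $H$,
\[
\log\rho(V\diag H)\geqslant\log\rho_0+\sum_u\varpi_u\log H_u .
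\]
\end{lemma}
\begin{proof}
For $\rho'>\rho(V\diag H)$, the vector $w=(\rho'-V\diag H)^{-1}\mathbf 1$ is positive and $V(Hw)\leqslant\rho'w$. Thus, for $u$ in the support of $x$,
\[
\rho'\geqslant\rho_0\sum_vQ_{u,v}H_v\frac{w_v/x_v}{w_u/x_u}.
\]
Take logarithms, apply Jensen's inequality and average over $\varpi$. The terms $\log(w/x)$ cancel by stationarity.
\end{proof}

For classical $\chi$ put $\gamma=(\lambda+\tau)/(2\lambda)\in(0,1)$. The identity $(\lambda/\tau-1)\gamma=(\lambda/\tau+1)(1-\gamma)$ and the formula for $\varphi$ give
\begin{equation}\label{eq:classical}
D=\varphi^{2\gamma},\qquad\varphi(t)=(1+\tau t)D(t),\qquad\big((1+\tau t)\varphi(t)\big)^\gamma=D(t)^{1-\gamma}.
\end{equation}
The next lemma puts the one-variable computations of \cite[\S6.6]{KPRS} in the form we need.

\begin{lemma}\label{lem:scalar}
Let $\chi$ be classical, and let $0\leqslant f\leqslant1-p_0$ with $f<1$. Put $F(t)=f+p_0\varphi(t)$ for $t\in[0,1]$.
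\begin{enumerate}[(a)]
\item $\lambda(y\varphi(y))^\gamma\leqslant(\lambda/e_\chi)^{1-\gamma}$ for all $y\geqslant0$ with $1+\tau y\geqslant0$.
\item If $F(t)=t$, then $\mu D(t)>1$ if and only if $\mu D(f)>e_\chi$.
\item If $t_1<t_2$, $F(t_2)=t_1$ and $F(t_1)\leqslant t_2$, then the mean $k$ of $\mu D$ over $[t_1,t_2]$ is at most $(\mu D(f)/e_\chi)^{1-\gamma}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The maximum of $y\varphi(y)$ is attained at $y=1/(\lambda-\tau)$ and equals $\lambda^{-1}(1-\tau/\lambda)^{\lambda/\tau-1}$.

(b) With $\xi=\mu D(t)$, the equation $F(t)=t$ and \eqref{eq:classical} give $(1+\tau t)(1-\tau\xi/\lambda)=1+\tau f$. Hence $\xi(1-\tau\xi/\lambda)^{-\lambda/\tau-1}=\mu D(f)$; for $\tau=0$ one gets $\xi e^\xi=\mu D(f)$ directly. The left side is strictly increasing in $\xi$ and equals $e_\chi$ at $\xi=1$.

(c) We may assume $p_0>0$. We have $F(t_1)-t_1=k(t_2-t_1)$. As $D$ is nonincreasing, the mean of $\mu D$ over $[t_1,F(t_1)]$ is at least $k$. Thus $F(F(t_2))-F(F(t_1))\geqslant k^2(t_2-t_1)$, and so $k^2\leqslant\sup(F\circ F)'$. For $y=p_0\varphi(t)/(1+\tau f)$ we have $\varphi(F(t))=\varphi(f)\varphi(y)$. By \eqref{eq:classical},
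\[
\sqrt{(F\circ F)'(t)}=\mu\big(\varphi(t)\varphi(F(t))\big)^\gamma=\big(p_0D(f)\big)^{1-\gamma}\,\lambda\big(y\varphi(y)\big)^\gamma .
\]
Now apply (a).
\end{proof}

Every fixed point $X$ of $g$ has $f_1(X)=p_1X_{1,2}\leqslant p_1$. Lemma~\ref{lem:scalar}(b) at the state $(1,1)$ and Proposition~\ref{prop:duration} therefore give, for classical $\chi$,
\begin{equation}\label{eq:draws}
\mu D(p_1)>e_\chi\quad\Longrightarrow\quad\varrho(X)>1\text{ for every fixed point $X$ of $g$, and draws occur.}
\end{equation}

\subsection{Estimates for large mean degree}\label{subsec:estimates}
In \S\S\ref{subsec:estimates}--\ref{subsec:explicit} we assume that $\chi$ is classical, $-1\leqslant\tau\leqslant1/\delta$, $p_0+p_1\geqslant\delta$, and $\lambda$ is sufficiently large. All constants, and all terms $O(\cdot)$ and $o(\cdot)$ as $\lambda\to\infty$, depend only on $\delta$. In particular they are uniform in $\kappa$. Put
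\[
\Lambda=\log\lambda,\qquad\zeta=\alpha-\log\mu\in(-\infty,\infty].
\]
We have $e_\chi=e+o(1)$, $\varphi(t)\geqslant1-\lambda t$ and $|D'|\leqslant2\lambda$. Moreover,
\begin{equation}\label{eq:approx}
\log\varphi(t)\text{ and }\log D(t)\text{ both equal }-\lambda t+O(\lambda t^2+t)\qquad(0\leqslant t\leqslant1/2).
\end{equation}
For fixed $t>0$, both $\varphi(t)$ and $D(t)$ are exponentially small in $\lambda$. Fix $c_0>0$ such that $\eta=e^{-c_0\lambda}$ is at least $\varphi(\delta/2)$ and $D(\delta/2)$.

\begin{lemma}\label{lem:local}
Suppose $\zeta\geqslant-2$.
\begin{enumerate}[(a)]
\item On positive levels, $L_u=1-O(\Lambda/\lambda)$.
\item On level $0$, $t^-_u\geqslant p_1(1-O(\Lambda/\lambda))$, and $U_u$ and $D(t^-_u)$ are $O(1/\lambda)$.
\item On negative levels, $U_u$ and $D(t_u^-)$ are at most $\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\alpha+\mu\geqslant\delta\lambda$, the hypothesis gives $\alpha\geqslant\Lambda-O(1)$. Let $l=1-1/\Lambda$. Then
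\begin{equation}\label{eq:l}
\varphi(p_1l),\ D(p_1l)=O(1/\lambda),\qquad\alpha\varphi(p_1l)=O(\Lambda/\lambda).
\end{equation}
For $\alpha\leqslant3\Lambda$ this follows from \eqref{eq:approx}. For $\alpha>3\Lambda$, monotonicity and \eqref{eq:approx} give $\varphi(p_1l),D(p_1l)\leqslant\lambda^{-2}$.

We prove $L_{i,j}\geqslant l$ for $1\leqslant i<j\leqslant\kappa$ by downward induction on $j$ and, for fixed $j$, upward induction on $i$. The case $j=\kappa$ holds by convention. Let $i<j<\kappa$. For $1\leqslant i'\leqslant j$,
\begin{equation}\label{eq:Ubound}
U_{j,i'}\leqslant\varphi(p_0L_{i',j}+p_1L_{i',j+1}).
\end{equation}
The induction hypothesis gives $U_{j,i-1}\leqslant\varphi(\delta l)\leqslant\eta$, which also holds for $i=1$ by convention, and $U_{j,i},U_{j,i+1}\leqslant\varphi(p_1l)$. Hence $t^+_{i,j}=O(1/\lambda)$, and $L_{i,j}\geqslant c_1$ for a constant $c_1\in(0,1/2)$. Putting this into \eqref{eq:Ubound} gives $U_{j,i}\leqslant\varphi(c_1\delta)$. Therefore
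\[
1-L_{i,j}\leqslant\lambda t^+_{i,j}\leqslant\lambda\eta+\lambda\varphi(c_1\delta)+\alpha\varphi(p_1l)=O(\Lambda/\lambda).
\]
This is less than $1/\Lambda$, which completes the induction and proves (a). Part (b) follows from $t^-_{i,i}\geqslant p_1L_{i,i+1}$ and \eqref{eq:l}. For $i>j$ we have $t^-_{i,j}\geqslant p_0L_{j,i}+p_1L_{j,i+1}\geqslant\delta/2$, which gives (c).
\end{proof}

Every cycle of states other than a loop visits a negative level. The next lemma uses this to show that the loops determine the spectral radius up to an exponentially small error.

\begin{lemma}\label{lem:tilt}
Let $b>0$ with $\beta\leqslant b\leqslant\lambda$. There is a positive vector $w$ with the following property. If $0\leqslant x\leqslant3$, with $x_u\leqslant3\eta$ on negative levels, then $V=A\diag(x)$ satisfies
\[
(Vw)_u\leqslant\big(V_{u,u}+6\lambda^3b\,\eta^{1/2}\big)w_u\ \text{ on level }0,\qquad(Vw)_u\leqslant\frac4\lambda\,w_u\ \text{ elsewhere}.
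\]
In particular, $\rho(V)\leqslant\max\{4/\lambda,\ \max_uV_{u,u}+6\lambda^3b\,\eta^{1/2}\}$.
\end{lemma}
\begin{proof}
Let $\theta=b^{1/2}\eta^{1/4}$, $R_+=\lambda^2\theta$ and $R_-=\lambda\theta\eta^{-1/2}$. Then $\theta,R_+=o(1)$ and $\beta/\theta\leqslant\theta\eta^{-1/2}$. Let $w_{i,j}$ be $\theta^{i+j}$ times $1$, $R_+$ or $R_-$, according as the level is zero, positive or negative. Recall that a move of weight $k$ takes level $\ell$ to $k-\ell$ and changes $i+j$ by $k$. So the off-diagonal part of $\theta^{-i-j}(Vw)_{i,j}$ is at most
\begin{align*}
3\lambda\theta R_++3\theta\eta^{1/2}R_-&\leqslant6\lambda^3\theta^2&&\text{on level }0,\\
3\lambda\theta+3\eta(\lambda+\theta\eta^{-1/2})R_-&\leqslant4R_+/\lambda&&\text{on positive levels},\\
3\lambda R_++3\theta\eta^{-1/2}&\leqslant4R_-/\lambda&&\text{on negative levels}.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:outside}
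If $\zeta<-2$, then $B_\kappa>7$, draws occur, and $\varrho(X)>1$ for every fixed point $X$ of $g$. If $\zeta>2$, then $B_\kappa\leqslant1/2$, draws do not occur, and $\varrho(L)<1$.
\end{lemma}
\begin{proof}
If $\zeta<-2$, then $\alpha\leqslant\Lambda$. Since $a_k\leqslant p_1$, \eqref{eq:approx} gives $B_\kappa\geqslant\mu D(p_1)=(1+o(1))e^{-\zeta}>7$. Now use \eqref{eq:draws}.

Let $\zeta>2$. If $t\geqslant p_1(1-O(\Lambda/\lambda))$, then $\mu D(t)\leqslant1/2$. Indeed, $\mu D(t)$ is at most $(1+o(1))e^{-\zeta}$ when $\alpha\leqslant3\Lambda$, and at most $1/\lambda$ otherwise. By Lemma~\ref{lem:local}(b), the diagonal entries of $K$ and $M$ are at most $1/2$. By Lemmas~\ref{lem:local}(c) and \ref{lem:tilt}, both matrices have spectral radius less than $1$, and \eqref{eq:secant} gives $s=0$. Finally, if $a_k\geqslant p_1l$, then $x_k\leqslant\varphi(p_1l)$, and \eqref{eq:l} gives $a_{k+1}\geqslant p_1(1-\alpha x_k)\geqslant p_1(1-O(\Lambda/\lambda))$. By induction this bound holds for every $a_k$, so $B_\kappa\leqslant1/2$.
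\end{proof}

It remains to study the \emph{window} $|\zeta|\leqslant2$. There $\mu\geqslant\delta\lambda/2$ and $\alpha=\Lambda+O(1)$. By Lemma~\ref{lem:local}, for $L\leqslant Z\leqslant U$,
\begin{equation}\label{eq:field}
\lambda f_i(Z)=\alpha+O(\Lambda^2/\lambda),\qquad\lambda t(Z)_{i,i}=\alpha+O(1).
\end{equation}
Let $\varepsilon=\Lambda^3/\lambda$. Let $r_u$ equal $1$ on level $0$, $\Lambda^2/\lambda$ on positive levels, and $\Lambda^3$ on negative levels.

\begin{lemma}\label{lem:weights}
In the window, let $V=A\diag(x)$ with $0\leqslant x\leqslant D(t^-)$, and let $V^\circ$ be its off-diagonal part. Then $V^\circ r\leqslant\vartheta r$ with $\vartheta=O(1/\Lambda)$, and $(V^\circ r)_u=O(\varepsilon)$ on level $0$. If $z+Vz=F$, then $\max_u|z_u|/r_u\leqslant2\max_u|F_u|/r_u$. The map $g$ has a unique fixed point.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:local}, $(V^\circ r)_u$ is at most $\alpha\Lambda^2/\lambda+\lambda\eta\Lambda^3$ on level $0$, at most $O(\alpha/\lambda)+\lambda\eta\Lambda^3$ on positive levels, and at most $\Lambda^2+O(1)$ on negative levels. This proves the first assertions. If $z+Vz=F$, then $|z_u|\leqslant(1+V_{u,u})|z_u|\leqslant(V^\circ|z|)_u+|F_u|$, and the bound on $z$ follows from $\vartheta\leqslant1/2$. For two fixed points $X$ and $X'$ of $g$, the mean value theorem shows that $z=t(X)-t(X')$ solves $z+Vz=0$ for some such $V$. Hence $z=0$ and $X=X'$.
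\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}\label{subsec:exact}
Here we also assume $\tau\geqslant-1+\delta$, so that $1+\tau t\geqslant\delta$ on $[0,1]$. Consequently the ratios
\begin{equation}\label{eq:ratios}
-\frac{D'(t)}{\lambda D(t)}=\frac{\lambda+\tau}{\lambda(1+\tau t)},\qquad\frac{D''(t)}{\lambda^2D(t)}=\frac{(\lambda+\tau)(\lambda+2\tau)}{\lambda^2(1+\tau t)^2}
\end{equation}
are $O(1)$ on $[0,1]$, and are $1+o(1)$ when $t=o(1)$. In the window, let $X$ be the unique fixed point of $g$ and write $\varrho=\varrho(X)$.

Let $\Gamma(x)=x\coth x-1-\log(\sinh x/x)$. Then $\Gamma(x)=x^2/6+O(x^4)$ near $0$, and $\Gamma'(x)=1/x-x/\sinh^2x>0$. In the window, at every state $u$ of level $0$, we have $s_u,k_u=O(1)$ and
\begin{align}
\log k_u+k_u+\Gamma(s_u)&=-\zeta+(1-k_u)(s_u\coth s_u-1)+O(\Lambda^2/\lambda),\label{eq:ID}\\
\log\xi_u+\xi_u&=-\zeta+O(\Lambda^2/\lambda).\label{eq:xi}
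\end{align}
To see this, put $\bar t=(t^++t^-)/2$. By \eqref{eq:approx} and \eqref{eq:field}, up to factors $1+O(\Lambda^2/\lambda)$, we have $k_u=\mu e^{-\lambda\bar t_u}\sinh s_u/s_u$ and $\mu(U_u+L_u)/2=\mu e^{-\lambda\bar t_u}\cosh s_u$. Hence $\lambda\bar t_u=\alpha+k_us_u\coth s_u+O(\Lambda^2/\lambda)$. Substituting this into the formula for $k_u$ gives \eqref{eq:ID}. The same computation with $t^*$ in place of $t^\pm$ gives \eqref{eq:xi}.

The main step is the following converse to the first assertion of Proposition~\ref{prop:duration}.

\begin{lemma}\label{lem:main}
In the window, if draws occur, then $\varrho>1$.
\end{lemma}
\begin{proof}
Suppose that $s\neq0$ and $\varrho\leqslant1$.

\emph{Step 1: $s$ is small.} Since $\xi_u\leqslant1$, \eqref{eq:xi} gives $-\zeta\leqslant1+O(\varepsilon)$. Let $\sigma=\max_us_u/r_u>0$. Off level $0$ we have $s_u=(Ns)_u\leqslant\vartheta\sigma r_u$, so the maximum is attained at a state $u$ of level $0$. There $(1-k_u)\sigma=(Ns)_u=O(\varepsilon)\sigma$, by Lemma~\ref{lem:weights}. Thus $k_u=1+O(\varepsilon)$, and \eqref{eq:ID} gives
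\[
0\leqslant\Gamma(\sigma)=-\zeta-1+O(\varepsilon)\leqslant O(\varepsilon).
\]
Hence $\sigma^2=O(\varepsilon)$ and $\zeta=-1+O(\varepsilon)$. Applying \eqref{eq:ID} at the other states of level $0$, we obtain
\begin{equation}\label{eq:step1}
k_u=1+O(\varepsilon)\ \text{ throughout level }0,\qquad\max_us_u\leqslant\sigma\Lambda^3=o(1).
\end{equation}

\emph{Step 2: comparing $m^*$ with $m$.} Put $\nu=\lambda(\bar t-t^*)$, $\Delta=(U+L)/2-X$ and $z=|\nu|+s^2$. Then $|\nu|\leqslant s$ and $\nu=A\Delta$. By \eqref{eq:ratios} and \eqref{eq:step1}, $D$ varies by a factor $1+o(1)$ on each interval $[t_u^-,t_u^+]$. Taylor's theorem about $\bar t_u$, and the mean value theorem between $\bar t_u$ and $t_u^*$, give
\[
\Delta_u=m_u\big(-b_1\nu_u+\tfrac12b_2s_u^2\big),\qquad\log(m_u^*/m_u)=b_3\nu_u-\tfrac16b_4s_u^2 .
\]
Here $b_1,\ldots,b_4$ depend on $u$, are $O(1)$ at all states, and are $1+o(1)$ on level $0$. In particular, $\sum_{v\neq u}A_{u,v}\Delta_v=O((Nz)_u)$. Off level $0$ this says that $\nu_u=O((Nz)_u)$. On level $0$ it says that
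\[
\nu_u=k_u\big(-b_1\nu_u+\tfrac12b_2s_u^2\big)+O((Nz)_u),\quad\text{so}\quad\nu_u=\big(\tfrac14+o(1)\big)s_u^2+O((Nz)_u).
\]
Since $\frac14-\frac16>\frac1{13}$, there is a constant $C$ such that
\begin{equation}\label{eq:step2}
z\leqslant C(s^2+Nz),\qquad\log\frac{m_u^*}{m_u}\geqslant
\begin{cases}s_u^2/13-C(Nz)_u&\text{on level }0,\\-Cs_u^2-C(Nz)_u&\text{elsewhere.}\end{cases}
\end{equation}

\emph{Step 3: averaging.} Let $S$ be the support of $s$, and let $\varpi$ be a stationary distribution of the stochastic matrix $(K_{u,v}s_v/s_u)_{u,v\in S}$. Note that $z$ vanishes outside $S$. All sums below are over $S$, and $\sum'$ denotes a sum over states off level $0$. Put $y=\varpi/s$ on $S$. Stationarity means that $\sum_uy_uN_{u,v}=(1-k_v)y_v$ for $v\in S$. Let $T$ be the sum of $y_us_u^3$ over level $0$. Since $M=K\diag(m^*/m)$, Lemma~\ref{lem:DV} and \eqref{eq:step2} give
\begin{equation}\label{eq:step3}
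\log\varrho\geqslant\frac T{13}-C\,{\sum_u}'y_us_u^3-C\sum_uy_us_u(Nz)_u .
\end{equation}

\emph{Step 4: the error terms are $o(T)$.} Let $q>1$, and let $F\geqslant0$ vanish outside $S$. By H\"older's inequality, $(NF)_u^q\leqslant(Nr)_u^{q-1}\sum_vN_{u,v}r_v^{1-q}F_v^q$. Using $Nr\leqslant\vartheta r$ and summing against $y$, we get
\begin{equation}\label{eq:holder}
\sum_uy_ur_u^{1-q}(NF)_u^q\leqslant\vartheta^{q-1}\sum_v(1-k_v)\,y_vr_v^{1-q}F_v^q .
\end{equation}
First take $q=3$ and $F=s$, and let $Y=\sum'_uy_ur_u^{-2}s_u^3$. Since $Ns=s$ off level $0$, \eqref{eq:holder} and \eqref{eq:step1} give $Y\leqslant\vartheta^2(Y+O(\varepsilon)T)$. So $Y=O(\varepsilon)T$. As $Y+T>0$, this shows that $T>0$. As $r\leqslant\Lambda^3$, it also shows that
\begin{equation}\label{eq:off}
{\sum_u}'y_ur_u^{a}s_u^3\leqslant\Lambda^9Y=o(T)\qquad\text{for }-2\leqslant a\leqslant1 .
\end{equation}
Next take $q=3/2$, and consider the seminorm $\|F\|=(\sum_uy_ur_u^{-1/2}|F_u|^{3/2})^{2/3}$. By \eqref{eq:holder}, $\|Nz\|\leqslant\vartheta^{1/3}\|z\|$. By \eqref{eq:off}, $\|s^2\|=O(T^{2/3})$. Since $\vartheta=o(1)$, the first inequality in \eqref{eq:step2} yields $\|z\|=O(T^{2/3})$, and so $\|Nz\|=o(T^{2/3})$. By H\"older's inequality and \eqref{eq:off},
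\[
\sum_uy_us_u(Nz)_u\leqslant\Big(\sum_uy_ur_us_u^3\Big)^{1/3}\|Nz\|=o(T).
\]
Now \eqref{eq:step3} gives $\log\varrho\geqslant(\frac1{13}-o(1))T>0$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:monotone}
In the window, $\varrho$ is a continuous function of $(\alpha,\beta)$, where $\mu=\lambda-\alpha-\beta$. It is strictly decreasing in each of $\alpha$ and $\beta$.
\end{lemma}
\begin{proof}
Continuity follows from the uniqueness of $X$ and compactness. By Lemma~\ref{lem:weights}, $\mathrm{Id}+M$ is invertible, so $t^*$ is smooth in the parameters by the implicit function theorem. Let a dot denote the derivative in the direction $(\dot\alpha,\dot\beta)=(1,0)$ or $(0,1)$, so that $\dot\mu=-1$. We show that $\dot\varrho/\varrho\leqslant-c_2/\lambda$ whenever $\beta>0$, for a constant $c_2>0$. Integrating this and using continuity covers $\beta=0$ as well.

Put $\omega=\lambda\dot t^*$. Then $\dot X=-m^*\omega$, and $\omega+M\omega=F$, where $F_{i,j}=\dot\beta X_{j,i-1}-X_{j,i}+\dot\alpha X_{j,i+1}$. Lemma~\ref{lem:local} gives $F_u=O(r_u)$, so $\omega_u=O(\Lambda^3)$ by Lemma~\ref{lem:weights}. Hence $X$ and $\dot X$ are $O(\Lambda^3\eta)$ on negative levels. Let $\Omega=\max_i|\omega_{i,i}|$. Differentiating \eqref{eq:g} on level $1$ and then on level $0$ gives
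\[
\omega_{i,i+1}=O\Big(\frac{\dot\alpha+\Lambda\Omega}{\lambda}+\lambda^2\eta\Big),\qquad(1+\xi_{i,i})\,\omega_{i,i}=\dot\alpha-X_{i,i}+o(\dot\alpha+\Omega+1/\lambda).
\]
Thus $\Omega=O(\dot\alpha+1/\lambda)$. By \eqref{eq:classical}, $X_{i,i}=(1+o(1))\xi_{i,i}/\mu$. By \eqref{eq:xi}, $\xi_{i,i}$ is bounded above and below by positive constants. Using \eqref{eq:ratios}, we obtain, for a suitable $c_2$,
\begin{equation}\label{eq:loops}
\frac{\dot\xi_{i,i}}{\xi_{i,i}}=-\frac1\mu-(1+o(1))\,\omega_{i,i}=-\frac{\dot\alpha+1/\mu}{1+\xi_{i,i}}+o(\dot\alpha+1/\lambda)\leqslant-\frac{2c_2}\lambda .
\end{equation}
Every nonzero off-diagonal entry of $M$ has logarithmic derivative $O(\Lambda^3+1/\beta)$.

Since $\alpha,\mu,\beta>0$, two moves can change either capital by one and leave the other unchanged. So $M$ is irreducible. Form $Q$ and $\varpi$ as in Lemma~\ref{lem:DV} from $M$ and its Perron vector. The formula for the derivative of a simple eigenvalue reads
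\[
\dot\varrho/\varrho=\sum_{u,v}\varpi_uQ_{u,v}\,\dot M_{u,v}/M_{u,v},
\]
where the sum is over the nonzero entries. Let $\varpi'$ be the $\varpi$-mass off level $0$. Apply Lemma~\ref{lem:DV} with $H=1$ on level $0$ and $H=e$ elsewhere, and then Lemma~\ref{lem:tilt} with $b=\beta$. This gives
\[
\varrho\,e^{\varpi'}\leqslant\rho(M\diag H)\leqslant\varrho+6\lambda^3\beta\eta^{1/2},
\]
so $\varpi'=O(\lambda^3\beta\eta^{1/2})$. A transition with $u\neq v$ has an endpoint off level $0$, so such transitions have total mass at most $2\varpi'$. They contribute $O(\lambda^5\eta^{1/2})$ to $\dot\varrho/\varrho$. Together with \eqref{eq:loops}, this gives $\dot\varrho/\varrho\leqslant-c_2/\lambda$.
\end{proof}

We can now finish. Part (1) of the theorem follows from Proposition~\ref{prop:duration} and Lemmas~\ref{lem:outside} and \ref{lem:main}.

In the window, Lemma~\ref{lem:tilt} and \eqref{eq:xi} give
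\begin{equation}\label{eq:rho}
\log\varrho+\varrho=-\zeta+O(\Lambda^2/\lambda).
\end{equation}
Fix $\beta$. As $\alpha$ runs from $0$ to $\lambda-\beta$, the quantity $\zeta$ increases strictly from below $-2$ to $\infty$. By \eqref{eq:rho} and Lemmas~\ref{lem:outside} and \ref{lem:monotone}, there is a unique $\alpha_c$ at which $\varrho=1$. Every fixed point of $g$ has $\varrho(X)>1$ for $\alpha<\alpha_c$, and $\varrho(X)<1$ for $\alpha>\alpha_c$. Set $p_c=\alpha_c/\lambda$. At $\alpha_c$ we have $\zeta=-1+O(\Lambda^2/\lambda)$ and $\log\mu=\log(\lambda-\beta)+O(\Lambda/\lambda)$, which gives the formula for $p_c$. If we increase $\beta$ from a critical point, keeping $\alpha$ fixed, then $\zeta$ increases, and Lemmas~\ref{lem:outside} and \ref{lem:monotone} give $\varrho<1$. So $p_c$ is strictly decreasing in $p_{-1}$. This proves part (2).

Each $d_{i,j}$ is a decreasing limit of continuous functions of $p_1$, and so is upper semicontinuous. It vanishes at $p_c$, and is therefore continuous there. The assertion about durations follows from Proposition~\ref{prop:duration}. This proves part (3).\qed

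\subsection{Proof of Theorem~\ref{thm:explicit}}\label{subsec:explicit}
We again allow all $\tau\in[-1,1/\delta]$, and use only \S\ref{subsec:notation} and \S\ref{subsec:estimates}. Take $c=c_0/3$. By Lemma~\ref{lem:outside}, we may assume that we are in the window. Let $X$ be the fixed point of $g$.

For $f\in[0,1-p_0]$, let $x(f)$ solve $x=\varphi(f+p_0x)$, and let $\Phi(f)=p_1\varphi(p_1x(f))$, so that $a_{k+1}=\Phi(a_k)$. Implicit differentiation gives $-\lambda/\mu\leqslant x'(f)\leqslant0$. Hence $0\leqslant\Phi'\leqslant\alpha^2/\mu\leqslant1/2$. As $a_2\leqslant a_1$, the sequence $(a_k)$ is nonincreasing. We have $X_{i,i}=x(f_i(X))$, so Lemma~\ref{lem:local}(c) gives
\[
f_{\kappa-1}(X)=p_1+O(\eta),\qquad f_i(X)=\Phi(f_{i+1}(X))+O(\lambda\eta)\quad(i<\kappa-1).
\]
Since $\Phi$ is a contraction, $f_i(X)=a_{\kappa-i}+O(\lambda\eta)$ for all $i$. As $|D'|\leqslant2\lambda$, it follows that
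\begin{equation}\label{eq:B}
\mu D(f_1(X))=B_\kappa+O(\lambda^3\eta),\qquad\mu D(f_i(X))\leqslant B_\kappa+O(\lambda^3\eta)\ \text{ for all }i.
\end{equation}
If $B_\kappa\geqslant e_\chi+e^{-c\lambda}$, then $\xi_{1,1}>1$ by Lemma~\ref{lem:scalar}(b), and draws occur by Proposition~\ref{prop:duration}.

Conversely, suppose that draws occur. Take $w$ from Lemma~\ref{lem:tilt} with $b=\lambda$, and let $u$ maximize $s_u/w_u$. Then $0<s_u=(Ks)_u\leqslant(s_u/w_u)(Kw)_u$, so $u=(i,i)$ lies on level $0$. Moreover,
\[
(1-k_u)s_u=(Ns)_u\leqslant6\lambda^4\eta^{1/2}s_u,\qquad(Ns)_u=\tfrac\lambda2\big(f_i(U)-f_i(L)\big).
\]
Thus $1-k_u$ and $f_i(X)-f_i(L)$ are both $O(\lambda^4\eta^{1/2})$. We have $t_u^-=f_i(L)+p_0\varphi(t_u^+)$ and $t_u^+\geqslant f_i(L)+p_0\varphi(t_u^-)$, so Lemma~\ref{lem:scalar}(c) gives
\[
1-O(\lambda^4\eta^{1/2})\leqslant\big(\mu D(f_i(L))/e_\chi\big)^{1-\gamma}.
\]
Since $\gamma=\frac12+o(1)$, this and \eqref{eq:B} yield $B_\kappa\geqslant e_\chi-O(\lambda^6\eta^{1/2})>e_\chi-e^{-c\lambda}$.\qed

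\subsection{Proofs of Theorem~\ref{thm:general} and Corollary~\ref{cor}}
Let $P$ be the tridiagonal $(\kappa-1)\times(\kappa-1)$ matrix with $P_{i,i+k}=p_k$. By the standard formula for the eigenvalues of a tridiagonal Toeplitz matrix, $\rho(P)=\rho_\kappa$. The operator $\mathcal P=A/\lambda$ acts on matrices by $\mathcal PZ=PZ^T$. Hence $\mathcal P^2=P\otimes P$ and $\rho(\mathcal P)=\rho_\kappa$.

Let $\gamma$ be as in the theorem, put $q=1/(1-\gamma)$, and let $E=q(U^{1-\gamma}-L^{1-\gamma})$. For $\theta\in[0,1]$ let $Z(\theta)=(L^{1-\gamma}+\theta E/q)^q$. This path runs from $L$ to $U$, and $Z'=Z^\gamma E$. By H\"older's inequality,
\[
\frac{d}{d\theta}\,t(Z)_u=\sum_v\mathcal P_{u,v}Z_v^\gamma E_v\leqslant t(Z)_u^\gamma\,(\mathcal PE^q)_u^{1/q}.
\]
Therefore
\[
E_u=\int_{t_u^-}^{t_u^+}\frac{G'(1-t)}{\varphi(t)^\gamma}\,dt\leqslant\Theta_\gamma\int_{t_u^-}^{t_u^+}t^{-\gamma}\,dt\leqslant\Theta_\gamma\,(\mathcal PE^q)_u^{1/q}.
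\]
The function whose supremum is $\Theta_\gamma$ is positive and analytic on $(0,1)$, and tends to $0$ as $t\downarrow0$. It is thus constant on no interval, so the first inequality is strict whenever $E_u>0$. If draws occur, then $E\neq0$, and since $I$ is finite, $E^q\leqslant\Theta^q\,\mathcal PE^q$ for some $\Theta<\Theta_\gamma$. This forces $\Theta^q\rho_\kappa\geqslant1$, contrary to the hypothesis. Theorem~\ref{thm:general} is proved.

For classical $\chi$, take $\gamma=(\lambda+\tau)/(2\lambda)$. By \eqref{eq:classical} and Lemma~\ref{lem:scalar}(a), $\Theta_\gamma=\sup_t\lambda(t\varphi(t))^\gamma\leqslant(\lambda/e_\chi)^{1-\gamma}$. So draws do not occur when $\lambda\rho_\kappa\leqslant e_\chi$. The condition for draws to occur is \eqref{eq:draws}, and it holds at $p_0=1$ if $\lambda>e_\chi$. In the geometric case $\varphi(t)=1/(1+\lambda t)$ and $G'(1-t)=\lambda\varphi(t)^2$. Hence $\Theta_\gamma\leqslant\lambda^{1-\gamma}(\lambda/(1+\lambda))^\gamma$, which is less than $1$ for $\gamma$ close to $1$. This proves Corollary~\ref{cor}.\qed

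\end{document}
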